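# THE SHARP ASYMPTOTIC RESIDUAL CONSTANT FOR DIRECTED NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_N$ be the best constant $C$ for which a deterministic method with $N-1$ evaluations guarantees $\|x_N-Tx_N\|\le C\operatorname{dist}(x_1,Fix(T))$ for all directed nonexpansive self-mappings $T$ of an infinite-dimensional real Hilbert space. The corresponding constants are known to be $2/N$ for nonexpansive mappings and $1/N$ for firmly nonexpansive mappings. We prove that $NR_N$ converges to a number strictly between $1$ and $2$, and we identify this number through a boundary value problem for $U''+(\tanh\xi)U'=1+e^U$. The upper bound comes from an iteration with coefficients fixed in advance, while the lower bound covers all adaptive deterministic methods. We also determine the limit $c(\rho)$ for nonexpansive $\rho$-strongly quasi-nonexpansive mappings, for every $\rho>0$, and show that $c(\rho)\sim 2\ln^2\rho/(\pi\rho)$ as $\rho\to\infty$.

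**Keywords:** directed nonexpansive mapping; averaged mapping; Halpern iteration; fixed point residual; oracle complexity.

**2020 AMS Subject Classification:** 47H09, 47H10, 47J25, 65J15.

## 1. INTRODUCTION

Let $H$ be an infinite-dimensional real Hilbert space and let $\rho>0$. We denote by $\mathcal D_\rho$ the class of nonexpansive mappings $T:H\to H$ with $Fix(T)\ne\emptyset$ such that

$$\|Tx-p\|^2\le\|x-p\|^2-\rho\|x-Tx\|^2\quad\text{for all }x\in H,\ p\in Fix(T).\tag{1.1}$$

Property (1.1) is called $\rho$-strong quasi-nonexpansiveness (see Cegielski [1]). The members of $\mathcal D_1$ are the *directed nonexpansive* mappings of Sangago et al. [15]. Every $\frac1{1+\rho}$-averaged mapping with a fixed point belongs to $\mathcal D_\rho$. In particular, $\mathcal D_1$ contains all firmly nonexpansive mappings with a fixed point.

In 2026, Ramatebele et al. [14] proved strong convergence of a viscosity scheme that couples a directed nonexpansive mapping with an equilibrium problem and a minimization problem. They use (1.1) to show that the residual of that mapping tends to zero. This suggests a quantitative question: *by exactly how much does directedness speed up the approximation of fixed points?*

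We first recall what is known for the neighbouring classes. In 2021, Lieder [10] and Kim [8] analysed the following case of the iteration of Halpern [6]:

$$x_{n+1}=\frac1{n+1}x_1+\frac n{n+1}Tx_n.\tag{1.2}$$

For nonexpansive $T$ with a fixed point, they obtained

$$\|x_N-Tx_N\|\le C\operatorname{dist}(x_1,Fix(T))\tag{1.3}$$

with $C=2/N$.

In 2022, Park and Ryu [13] proved that no deterministic method with $N-1$ evaluations has a smaller constant. By rescaling $I-T$, the optimal constant for $\frac1{1+\rho}$-averaged mappings is $\frac2{(1+\rho)N}$. In the same year, Gorbunov et al. [5] studied (1.1) in the equivalent form of star-cocoercivity. They gave a residual bound of order $N^{-1/2}$ under that condition alone, and showed that it is equivalent to cocoercivity for linear operators. Affine examples therefore cannot distinguish $\mathcal D_\rho$ from the averaged class.

In 2024, Yoon et al. [17] found further methods with the constant $2/N$, among them a dual Halpern method. In 2026, Yoon and Grimmer [16] studied the structure of the family of optimal methods, and Jang and Ryu [7] showed that access to higher derivatives does not improve the constant.

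By a *method* we mean a deterministic rule that starts at a prescribed point $x_1$ and chooses each $x_n\in H$, $2\le n\le N$, as an arbitrary function of $Tx_1,\dots,Tx_{n-1}$. It may depend on $N$ and $\rho$, but it is given no bound on $\operatorname{dist}(x_1,Fix(T))$. Let $R_N(\rho)$ be the infimum of the constants $C$ such that some method satisfies (1.3) for all $T\in\mathcal D_\rho$. We prove that

$$\lim_{N\to\infty}NR_N(\rho)=c(\rho):=\min_{a,\varphi}\int_0^a\frac{1+r}{1+(1+\rho)r}\,\bigl(1+\varphi'(y)^2\bigr)\,dy,\qquad r=y\varphi'(y)-\varphi(y).\tag{1.4}$$

The minimum is over all $a>0$ and all convex, nondecreasing Lipschitz functions $\varphi$ on $[0,a]$ with $\varphi(0)=0$ and $\varphi(a)=1$. We find a minimizer from an ordinary differential equation. For directed nonexpansive mappings we obtain, in particular,

$$\frac{1+\sqrt5}2\le c(1)\le\frac{11}6 .$$

For the upper bound we add weighted inequalities, as in the performance estimation approach of Drori and Teboulle [3]. The idea of comparing every iterate with the last one comes from [17]. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [12], and the averaging argument behind the extension theorems of Kirszbraun [9], Minty [11], and Debrunner and Flor [2]. The new ingredient is a nonlinear family of test points. Each answer of the oracle is monotonically related to these points with a prescribed margin, and this prevents the answer from being small.

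## 2. PRELIMINARIES

Put $\nu=1/(1+\rho)\in(0,1)$. To a point $x$ and a value $Tx$ we attach the vectors

$$v=\frac{Tx-x}{2\nu},\qquad m=x+\nu v .$$

Expanding squares shows that $\|Tx-Tx'\|\le\|x-x'\|$ is equivalent to

$$\langle v-v',m'-m\rangle\ge0,\tag{2.1}$$

and that the inequality in (1.1) is equivalent to

$$\langle v,p-m\rangle\ge(1-\nu)\|v\|^2.\tag{2.2}$$

For arbitrary vectors $v_i,m_i,m$ and weights $\theta_i\ge0$ with sum $1$, the mean $\bar v=\sum_i\theta_iv_i$ satisfies

$$\sum_i\theta_i\langle v_i-\bar v,m-m_i\rangle=\frac12\sum_{i,j}\theta_i\theta_j\langle v_i-v_j,m_j-m_i\rangle.\tag{2.3}$$

The next lemma follows from the minimax theorem and the finite intersection property.

**Lemma 2.1** (Fan [4]). *Let $\mathcal F$ be a family of continuous concave functions on a compact convex set $K\subset\mathbb R^d$. Suppose that every finite convex combination of members of $\mathcal F$ is nonnegative somewhere on $K$. Then all members of $\mathcal F$ are nonnegative at a common point of $K$.*

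**Lemma 2.2.** *Let $p\in H$. Suppose that finitely many pairs $(x_j,v_j)$ with $v_j\neq0$ satisfy (2.1) and (2.2), where $m_j=x_j+\nu v_j$. Then there is $T\in\mathcal D_\rho$ with $Fix(T)=\{p\}$ and $Tx_j=x_j+2\nu v_j$ for all $j$.*

*Proof.* By (2.2), inequality (2.1) is strict between each $(x_j,v_j)$ and $(p,0)$. We can therefore add the pairs $(x,p-x)$, for all $x$ in a small ball around $p$, without violating (2.1) or (2.2). By Zorn's lemma, the resulting set lies in a maximal set $\mathcal G$ of pairs satisfying (2.1) and (2.2).

Fix $x\in H$, write $m=x+\nu v$, and consider the following concave functions of $v$:

$$f_*(v)=\langle v,p-m\rangle-(1-\nu)\|v\|^2,\qquad f_i(v)=\langle v_i-v,m-m_i\rangle\quad\bigl((x_i,v_i)\in\mathcal G\bigr).$$

Evaluate a finite convex combination $\mu f_*+\sum\theta_if_i$ at $\bar v=\sum\theta_iv_i$. Apply (2.3), including the vectors $0$ and $p$ with weight $\mu$. The value is at least

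$$\mu(1-\nu)\Bigl(\sum\theta_i\|v_i\|^2-\|\bar v\|^2\Bigr)\ge0 .$$

By Lemma 2.1, the sets $\{f_*\ge0\}$ and $\{f_i\ge0\}$ have the finite intersection property. They are closed balls, hence weakly compact, so they have a common point $v$. By maximality, $(x,v)\in\mathcal G$.

Thus $\mathcal G$ defines a nonexpansive $T:H\to H$ that satisfies the inequality in (1.1) at $p$. The set $Fix(T)$ is convex and has $p$ as an isolated point, so it equals $\{p\}$. $\square$

**Definition 2.3.** A *profile* on $[0,a]$ is a continuous nonincreasing function $k:[0,a]\to[\frac12,\infty)$. We associate with it the functions

$$b(y)=\int_0^ytk(t)\,dt,\qquad Z(y)=\int_y^ak(t)\,dt,$$

and the function $\chi:[0,\infty)\to[0,a]$ that equals $Z^{-1}$ on $[0,Z(0)]$ and vanishes afterwards.

Both $Z$ and $\chi$ are convex and nonincreasing, and $\chi$ is $2$-Lipschitz. Moreover,

$$\int_z^\infty\chi=b(\chi(z)),\qquad Z(\chi(z))\le z,\qquad b(y)\ge y^2/4.\tag{2.4}$$

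**Lemma 2.4.** *Let $k$ be a profile. Let $\zeta_i$ be finitely many continuous, nondecreasing, piecewise affine functions on $[0,n]$ with $\zeta_i(0)=0$, and let $\pi_i\ge0$ have sum $1$. Put*

$$Y_i=\chi(\zeta_i(n)),\qquad \bar Y=\sum_i\pi_iY_i,\qquad I_{ij}=\int_0^n(\zeta_i'-\zeta_j')\bigl(\chi(\zeta_j)-\chi(\zeta_i)\bigr).$$

*Then*

$$\frac12\sum_{i,j}\pi_i\pi_jI_{ij}\ge\sum_i\pi_ib(Y_i)-b(\bar Y).$$

*Proof.* The integral $I_{ij}$ is unchanged if $\zeta_i,\zeta_j$ are replaced by their maximum $\zeta_+$ and minimum $\zeta_-$. Put $W=\int_{\zeta_-}^{\zeta_+}(\chi(\zeta_-)-\chi(z))\,dz$. Taking right derivatives and using the convexity of $\chi$, we get

$$W'=\bigl(\chi(\zeta_-)-\chi(\zeta_+)\bigr)\zeta_+'+(\zeta_+-\zeta_-)\chi'(\zeta_-)\zeta_-'\le\bigl(\chi(\zeta_-)-\chi(\zeta_+)\bigr)(\zeta_+'-\zeta_-').$$

Hence $I_{ij}\ge W(n)$. The substitution $z=Z(t)$ now gives

$$I_{ij}\ge\int_{Y_i}^{Y_j}(Y_j-t)k(t)\,dt\quad\text{whenever }Y_i\le Y_j.$$

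With $g(t)=\sum_i\pi_i(Y_i-t)_+$, it follows that

$$\frac12\sum_{i,j}\pi_i\pi_jI_{ij}\ge\int_0^ak\,(1+g')g\,dt,\qquad\sum_i\pi_ib(Y_i)=-\int_0^ak\,tg'\,dt.$$

The left side of the asserted inequality minus its right side is therefore at least $\int_0^ak\Psi'\,dt$, where

$$\Psi(t)=\tfrac12\bigl[(t+g(t))^2-\max\{t,\bar Y\}^2\bigr].$$

We have $\Psi(0)=\Psi(a)=0$. Also $\Psi\ge0$, since $t+g(t)=\sum_i\pi_i\max\{t,Y_i\}\ge\max\{t,\bar Y\}$. Thus $\int_0^ak\Psi'\,dt=\int_0^a\Psi\,d(-k)\ge0$. $\square$

## 3. MAIN RESULTS

We fix the following notation.

**(B1)** The starting point is $x_1=0$, which is no loss of generality. For $r\ge0$ we put

$$\kappa(r)=\frac{1+r}{2(\nu+r)}.$$

This function is decreasing, with values in $(\frac12,\frac1{2\nu}]$.

**(B2)** An *admissible curve* is a convex, nondecreasing Lipschitz function $\varphi$ on an interval $[0,a]$ with $\varphi(0)=0$ and $\varphi(a)=1$. By convexity, $y\varphi'-\varphi\ge0$ almost everywhere. The *cost* of $\varphi$ is

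$$J(\varphi)=\int_0^a\kappa(y\varphi'-\varphi)\,(1+\varphi'^2)\,dy .$$

The integral in (1.4) equals $2\nu J(\varphi)$.

**(B3)** Let $k_1$ and $k_2$ be profiles on $[0,a]$ and $[0,1]$, with associated functions $b_l,Z_l,\chi_l$ for $l=1,2$. Put $b_*=b_1(a)+b_2(1)$. We call $(k_1,k_2)$ a *certificate* if

$$G(y,\gamma,r):=\frac{\kappa(r)}2\bigl(y^2+(\gamma+r)^2\bigr)-b_1(y)-b_2(\gamma)+r\bigl(Z_2(\gamma)-b_*\bigr)\ge0\tag{3.1}$$

for all $y\in[0,a]$, $\gamma\in[0,1]$ and $r\ge0$.

Curves will give upper bounds and certificates will give lower bounds. We then construct a curve and a certificate whose bounds agree.

We begin with the algorithm. Let $\varphi$ be an admissible curve with $S$ affine pieces, let $N\ge S$, and put $q=(N-S+1)/J(\varphi)$. Divide each piece, of cost $J_i$ say, into $\lceil qJ_i\rceil$ equal parts. This produces at most $N$ parts. After further subdivision if necessary, we have nodes

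$$a=y_0>y_1>\dots>y_N=0$$

such that $\varphi(y)=u_ny-r_n$ on $[y_n,y_{n-1}]$. Here $u_n,r_n\ge0$, $r_N=0$, and

$$q\,\kappa(r_n)(1+u_n^2)(y_{n-1}-y_n)\le1.\tag{3.2}$$

For $1\le n<N$ define the positive numbers

$$\sigma_n=\frac1{1+r_n},\quad\alpha_n=(1+r_n)\Bigl(1-\frac{y_n}{y_{n-1}}\Bigr),\quad\lambda_n=\frac{2q\alpha_n}{y_n},\quad\omega_n=\lambda_n(1+r_n-\alpha_n).$$

Starting from $V_0=P_0=M_0=0$, compute for $1\le n<N$

$$\begin{cases}
x_n=\dfrac{\alpha_n}{\omega_n}\bigl(M_{n-1}+2q^2V_{n-1}+2qu_nP_{n-1}\bigr)-\Bigl(\nu+\dfrac{2(1-\nu)r_n\lambda_n}{\omega_n}\Bigr)\sigma_nV_{n-1},\\[2mm]
v_n=(Tx_n-x_n)/(2\nu),\qquad m_n=x_n+\nu v_n,\qquad d_n=v_n-\sigma_nV_{n-1},\\[1mm]
V_n=V_{n-1}+\alpha_nd_n,\qquad P_n=P_{n-1}+qu_n\alpha_nd_n,\qquad M_n=M_{n-1}+\lambda_nm_n,
\end{cases}\tag{3.3}$$

and return

$$x_N=\frac{y_{N-1}}{2q}\bigl(M_{N-1}+2q^2V_{N-1}+2qu_NP_{N-1}\bigr)-\nu V_{N-1}.\tag{3.4}$$

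**Theorem 3.1.** *For every $T\in\mathcal D_\rho$, the method (3.3)–(3.4) satisfies*

$$\|x_N-Tx_N\|\le\frac{2\nu J(\varphi)}{N-S+1}\operatorname{dist}(0,Fix(T)).$$

*Consequently, $\limsup_{N\to\infty}NR_N(\rho)\le2\nu J(\varphi)$ for every admissible curve $\varphi$.*

*Proof.* Fix $p\in Fix(T)$.

**Step 1. Two identities.** For $0\le n<N$ put $\Lambda_n=2q/y_n$ and $L_n=(1-\varphi(y_n))\Lambda_n$. For $1\le n<N$ we have

$$\Lambda_n-\Lambda_{n-1}=\sigma_n\lambda_n,\qquad\alpha_n\Lambda_n=\lambda_n,\qquad L_j=(1+r_n)\Lambda_j-2qu_n\quad(j=n-1,n).$$

Since $L_0=0$, induction gives

$$L_n=\sum_{j\le n}\lambda_j,\qquad\Lambda_nV_n=\sum_{j\le n}\lambda_jv_j.\tag{3.5}$$

The same relations give $\omega_n=\alpha_n(L_{n-1}+2qu_n)$.

**Step 2. A nonincreasing quantity.** Put

$$B_n=\sum_{j\le n}\lambda_j\langle v_j-V_n,p-m_j\rangle,\qquad E_n=q^2\|V_n\|^2+\|p-P_n\|^2+B_n .$$

By (2.2), $D_n=\langle v_n,p-m_n\rangle-(1-\nu)\|v_n\|^2$ is nonnegative. We omit the index $n$ on the coefficients and on $d_n$, and write $V,P,M$ for $V_{n-1},P_{n-1},M_{n-1}$. Using

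$$\lambda(v_n-V_n)+r\lambda v_n=\omega d,\qquad m_n=x_n+\nu\sigma V+\nu d,$$

we obtain

$$\begin{aligned}
E_n-E_{n-1}+r\lambda D_n={}&\bigl(\omega-\alpha L_{n-1}-2qu\alpha\bigr)\langle d,p\rangle\\
&+\bigl\langle d,\ \alpha(M+2q^2V+2quP)-\omega(x_n+\nu\sigma V)-2(1-\nu)r\lambda\sigma V\bigr\rangle\\
&+\bigl[q^2\alpha^2(1+u^2)-\lambda(\nu+r-\nu\alpha)\bigr]\|d\|^2-(1-\nu)r\lambda\sigma^2\|V\|^2 .
\end{aligned}$$

The first term vanishes by Step 1, and the second by (3.3). The square bracket is nonpositive, because (3.2) and $\nu(1+r)\le\nu+r$ give

$$\frac{q^2\alpha^2(1+u^2)}\lambda+\nu\alpha\le(\nu+r)\frac{y_n}{y_{n-1}}+(\nu+r)\Bigl(1-\frac{y_n}{y_{n-1}}\Bigr)=\nu+r.$$

Hence $E_{N-1}\le E_0=\|p\|^2$.

**Step 3. The last point.** Now let $V,P,M,B,\Lambda$ carry the index $N-1$. Let $v_N,m_N$ be attached to $x_N$ as in Section 2, and put $d=v_N-V$. Since $r_N=0$, we have $\Lambda-L_{N-1}=2qu_N$. By (2.1), (2.2) and (3.5),

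$$0\le\sum_{j<N}\lambda_j\langle v_j-v_N,m_N-m_j\rangle+2qu_N\langle v_N,p-m_N\rangle=B+\langle d,M+2qu_Np-\Lambda m_N\rangle .$$

Combine this with Step 2 and the inequality $2qu_N\langle d,p-P\rangle\le\|p-P\|^2+q^2u_N^2\|d\|^2$. We get

$$q^2\|v_N\|^2\le\|p\|^2+\bigl\langle d,\ M+2q^2V+2qu_NP-\Lambda(x_N+\nu V)\bigr\rangle+\bigl[q^2(1+u_N^2)-\nu\Lambda\bigr]\|d\|^2.$$

The inner product vanishes by (3.4), and the square bracket is nonpositive by (3.2). So $\|v_N\|\le\|p\|/q$, which proves the first assertion.

Finally, the piecewise affine interpolants of an admissible curve on uniform grids are admissible. Their slopes are bounded and converge almost everywhere, so their costs converge to the cost of the curve. This proves the second assertion. $\square$

**Theorem 3.2.** *If $(k_1,k_2)$ is a certificate, then*

$$\liminf_{N\to\infty}NR_N(\rho)\ge4\nu\int_0^ak_1(y)\,dy.$$

*Proof.* Put $A=(1+a)/(2\nu)$ and $\varepsilon=\delta^2+A\delta$, where $\delta>0$ is so small that $2\sqrt\varepsilon<a$. Fix $N$ and a method. We answer its $j$th point $x_j$, including the last one, with the value $x_j+2\nu v_j$ for a suitable $v_j$. At the same time we construct orthonormal vectors $e_j\in H$ and unit vectors $(w_j,p_j)\in\mathbb R^2_+$.

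**Step 1. The test points.** After $n$ answers, put

$$w^n=\sum_{j\le n}w_je_j,\qquad p^n=\sum_{j\le n}p_je_j,\qquad\mathcal V_n=\Bigl\{h=\sum_{j\le n}h_je_j:\ h_j\ge0,\ \|h\|\le\delta\Bigr\}.$$

For $h\in\mathcal V_n$, let $\zeta_1^h$ and $\zeta_2^h$ be the continuous functions on $[0,n]$ that vanish at $0$ and have slopes $h_jw_j$ and $h_jp_j$, respectively, on $[j-1,j]$. Define

$$X^n(h)=\sum_{j\le n}\Bigl(\int_{j-1}^j\bigl[w_j\chi_1(\zeta_1^h)+p_j\chi_2(\zeta_2^h)\bigr]\Bigr)e_j,$$

$$y(h)=\chi_1(\langle h,w^n\rangle),\qquad\gamma(h)=\chi_2(\langle h,p^n\rangle),\qquad\beta(h)=b_1(y(h))+b_2(\gamma(h)).$$

The last three quantities do not change when $h$ is regarded as an element of $\mathcal V_{n+1}$. By (2.4), $\langle h,X^n(h)\rangle=b_*-\beta(h)$, and therefore

$$\langle h,p^n-X^n(h)\rangle\ge Z_2(\gamma(h))-b_*+\beta(h).\tag{3.6}$$

We shall choose each $v_j$ as a nonnegative combination of $e_1,\dots,e_j$. With $m_j=x_j+\nu v_j$, we maintain the following inequalities for all $i,j\le n$ and $h\in\mathcal V_n$:

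$$\langle v_i-v_j,m_j-m_i\rangle\ge0,\qquad\langle v_j,p^n-m_j\rangle\ge(1-\nu)\|v_j\|^2,\tag{3.7}$$

$$\langle h-v_j,m_j-X^n(h)\rangle\ge\beta(h)-\varepsilon.\tag{3.8}$$

They are vacuous for $n=0$.

**Step 2. A solvable system of inequalities.** Assume (3.7) and (3.8), and let $x_{n+1}$ be the next point of the method. Let $(v,\eta)$ range over the compact convex set

$$K=\operatorname{conv}\bigl(\mathcal V_n\cup\{v_1,\dots,v_n\}\bigr)\times\{\eta\in\mathbb R_+^2:|\eta|\le A\}.$$

Write $m=x_{n+1}+\nu v$ and consider the concave functions

$$\begin{aligned}
f_j&=\langle v_j-v,m-m_j\rangle-\nu|\eta|^2\qquad(j\le n),\\
f_*&=\langle v,p^n-m\rangle-(1-\nu)\|v\|^2+\eta_2-|\eta|^2,\\
f_h&=\langle h-v,m-X^n(h)\rangle-\beta(h)+\varepsilon+y(h)\eta_1+\gamma(h)\eta_2-\nu|\eta|^2-\delta|\eta|\qquad(h\in\mathcal V_n).
\end{aligned}$$

We claim that they are all nonnegative at some point of $K$. By Lemma 2.1, it suffices to treat a convex combination

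$$f=\sum_j\theta_jf_j+\mu f_*+\sigma\sum_i\pi_if_{h^i},\qquad\sum_j\theta_j+\mu+\sigma=1,\quad\sum_i\pi_i=1.$$

Take $v=\sum_j\theta_jv_j+\sigma\sum_i\pi_ih^i$. If $\sigma=0$, then $f(v,0)\ge0$ by the computation in Lemma 2.2.

Suppose that $\sigma>0$, and put $r=\mu/\sigma$. Let $\bar y,\bar\gamma,\bar\beta$ be the $\pi$-averages of $y(h^i),\gamma(h^i),\beta(h^i)$. Apply (2.3) to the pairs $(v_j,m_j)$, $(0,p^n)$ and $(h^i,X^n(h^i))$. Then $f(v,0)$ splits into five groups of terms.

(i) The terms involving two earlier answers are nonnegative, by (3.7).

(ii) The terms involving an earlier answer and $(0,p^n)$, together with $-\mu(1-\nu)\|v\|^2$, have sum at least $-\sigma^2r\delta^2$. This follows from (3.7) and $\|v\|^2\le\sum_j\theta_j\|v_j\|^2+\sigma\delta^2$.

(iii) The terms involving an earlier answer and a test point, together with $-\sigma(\bar\beta-\varepsilon)$, have sum at least $-\sigma^2(1+r)(\bar\beta-\varepsilon)$. This follows from (3.8) and $1-\sum_j\theta_j=\sigma(1+r)$.

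(iv) The terms involving a test point and $(0,p^n)$ have sum at least $\sigma^2r\bigl(Z_2(\bar\gamma)-b_*+\bar\beta\bigr)$, by (3.6) and the convexity of $Z_2$.

(v) The terms involving two test points have sum at least $\sigma^2\bigl(\bar\beta-b_1(\bar y)-b_2(\bar\gamma)\bigr)$. Indeed, $\langle h^i-h^j,X^n(h^j)-X^n(h^i)\rangle$ is the sum of the integrals $I_{ij}$ of Lemma 2.4 for the two profiles.

When we add these bounds, $\bar\beta$ cancels, and

$$f(v,0)\ge\sigma^2\bigl[r(Z_2(\bar\gamma)-b_*)-b_1(\bar y)-b_2(\bar\gamma)+(1+r)A\delta\bigr].\tag{3.9}$$

Since $\mu\le r/(1+r)$, the coefficient of $-|\eta|^2$ in $f$ is $\nu+(1-\nu)\mu\le1/(2\kappa(r))$. Choose

$$\eta=\sigma\kappa(r)\,(\bar y,\bar\gamma+r).$$

Then $|\eta|\le\sigma(1+r)A\le A$, and

$$f(v,\eta)-f(v,0)\ge\sigma^2\Bigl[\frac{\kappa(r)}2\bigl(\bar y^2+(\bar\gamma+r)^2\bigr)-(1+r)A\delta\Bigr].$$

Together with (3.9), this gives $f(v,\eta)\ge\sigma^2G(\bar y,\bar\gamma,r)\ge0$. The claim follows.

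**Step 3. The next answer.** Let $(v,\eta)$ be a common solution from Step 2. Choose a unit vector $e_{n+1}$ orthogonal to $e_1,\dots,e_n$ and to $x_1,\dots,x_{n+1}$. Put

$$v_{n+1}=v+|\eta|e_{n+1},\qquad(w_{n+1},p_{n+1})=\eta/|\eta|,$$

taking $(1,0)$ for the latter if $\eta=0$. The inequalities $f_j\ge0$ and $f_*\ge0$ are exactly the new cases of (3.7). The old cases are unchanged.

To check (3.8), write an element of $\mathcal V_{n+1}$ as $h'=h+te_{n+1}$, with $h\in\mathcal V_n$ and $0\le t\le\delta$. Then $X^{n+1}(h')=X^n(h)+\tau e_{n+1}$ for a number $\tau$. By (2.4) and the Lipschitz bound on $\chi_1$ and $\chi_2$,

$$t\tau=\beta(h)-\beta(h'),\qquad\tau\ge w_{n+1}y(h)+p_{n+1}\gamma(h)-\delta .$$

For $j\le n$, passing from $h$ to $h'$ decreases both sides of (3.8) by $t\tau$. For $j=n+1$, the left side is

$$\langle h-v,m-X^n(h)\rangle+(t-|\eta|)(\nu|\eta|-\tau)\ge f_h(v,\eta)+\beta(h)-\varepsilon-t\tau\ge\beta(h')-\varepsilon.$$

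This completes the induction.

**Step 4. No answer is small.** Take $n=N$, $w=w^N$ and $p=p^N$, so that $\|w\|^2+\|p\|^2=N$. If $\|v_j\|\le\delta$, we may put $h=v_j$ in (3.8), which gives $\beta(v_j)\le\varepsilon$. By (2.4), we then have $y(v_j)\le2\sqrt\varepsilon$ and

$$\langle v_j,w\rangle\ge Z_1(2\sqrt\varepsilon)>0.$$

In particular, every $v_j$ is nonzero. Also $p\ne0$, by (3.7) with $j=1$.

By (3.7) and Lemma 2.2, some $T\in\mathcal D_\rho$ with $Fix(T)=\{p\}$ gives all our answers. Applied to this $T$, the method produces the same points $x_1,\dots,x_N$. Since $\|p\|\le\sqrt N$ and $\|w\|\|p\|\le N/2$,

$$\frac{\|x_N-Tx_N\|}{\operatorname{dist}(0,Fix(T))}=\frac{2\nu\|v_N\|}{\|p\|}\ge2\nu\min\Bigl\{\frac\delta{\sqrt N},\ \frac{2Z_1(2\sqrt\varepsilon)}N\Bigr\}.$$

The right side does not depend on the method, so it is a lower bound for $R_N(\rho)$. Multiply by $N$, let $N\to\infty$, and then let $\delta\to0$. $\square$

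We can now prove the main theorem.

**Theorem 3.3.** *Let $H$ be an infinite-dimensional real Hilbert space and let $\rho>0$. Then the minimum in (1.4) is attained, and $NR_N(\rho)\to c(\rho)$. Moreover, there are $0\le\xi_0<\xi_1$ and an increasing function $U$ on $[\xi_0,\xi_1]$ such that*

$$\begin{cases}U''+(\tanh\xi)\,U'=1+e^U,\\ U(\xi_0)=-\ln\rho,\qquad\xi_0\,U'(\xi_0)=0,\\ U'(\xi_1)=2\tanh\xi_1,\qquad1+e^{-U(\xi_1)}=2\tanh^2\xi_1 .\end{cases}\tag{3.10}$$

*For any such solution, with $s=\sinh\xi_1$,*

$$c(\rho)=\frac{2\rho}{(1+\rho)^2}\left[\frac{4s^3}{s^4-1}+\int_{\xi_0}^{\xi_1}\frac{U'(\xi)^2}{\cosh\xi}\,d\xi\right].\tag{3.11}$$

*Proof.* **Step 1. Problem (3.10) has a solution.** For $s>1$ put $\xi_1=\operatorname{arsinh}s$. The last line of (3.10) prescribes $U'(\xi_1)$ and $e^{U(\xi_1)}=(s^2+1)/(s^2-1)$. Solve the equation backwards from these values. The function $F=U'\cosh\xi$ satisfies

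$$F(\xi_1)=2s,\qquad F'=(1+e^U)\cosh\xi>0.$$

As long as $F\ge0$ we have $0\le U'\le2s$. So the solution continues down to the first point $\xi_0$ at which either $F=0$ or $\xi=0$. Since $F'>0$, continuous dependence on the data shows that $\xi_0$ and $\rho(s):=e^{-U(\xi_0)}$ are continuous in $s$.

As $s\downarrow1$, we have $U(\xi_0)\ge U(\xi_1)-2s\xi_1\to\infty$, so $\rho(s)\to0$.

Now let $s\ge4$. On any interval $[\xi,\xi_1]\subset[\xi_0,\xi_1]$ where $F\ge\sinh$, we have $U'\ge\tanh$, and hence $e^{U(t)}\le\frac{17}{15}\cosh t/\cosh\xi_1$. It follows that

$$F(\xi)-\sinh\xi=s-\int_\xi^{\xi_1}e^{U(t)}\cosh t\,dt\ge s-\frac{17}{30}(s+1)\ge\frac s4.\tag{3.12}$$

By continuity, (3.12) holds on all of $[\xi_0,\xi_1]$, and so $\xi_0=0$. Thus

$$\ln\rho(s)\ge\frac s4\int_0^{\xi_1}\frac{d\xi}{\cosh\xi}-U(\xi_1)\to\infty\quad\text{as }s\to\infty.$$

Therefore $\rho(s)$ takes every positive value.

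**Step 2. The curve.** Given an increasing solution of (3.10), define

$$\ell=(1-\nu)e^U,\quad r=\ell-\nu,\quad u=\sinh\xi,\quad y=\frac{\ell U'}{\cosh\xi},\quad\gamma=yu-r.$$

Then $dr=y\,du$ and $d\gamma=u\,dy$. The differential equation gives

$$\frac{dy}{d\xi}=\frac{\ell Q}{\cosh\xi},\qquad Q=1+e^U-2U'\tanh\xi+U'^2>0 .$$

Hence $y$, $\gamma$ and $r$ increase strictly with $\xi$. At $\xi_0$ we have $r=\gamma=0$. At $\xi_1$ we have

$$yu=2\ell\tanh^2\xi_1=1+r,\qquad\gamma=1,\qquad(1+r)\kappa'(r)=(1-2\tanh^2\xi_1)\kappa(r).\tag{3.13}$$

Put $a=y(\xi_1)$ and $r_*=r(\xi_1)$. If $y(\xi_0)>0$, then $\xi_0=0$, and we extend the arc $(y,\gamma)$ by setting $\gamma=u=r=0$ for $0\le y\le y(\xi_0)$. In either case we obtain an admissible curve $\gamma=\varphi(y)$ with $\varphi'=u$ and $y\varphi'-\varphi=r$.

Along the arc,

$$\kappa(r)=\frac{1+e^{-U}}2,\qquad\kappa'(r)=-\frac{e^{-U}}{2\ell},\qquad\kappa''(r)=\frac{e^{-U}}{\ell^2}.$$

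Therefore

$$\Bigl[\kappa+2\kappa'yu+\tfrac12\kappa''y^2(1+u^2)\Bigr]du+\kappa'(1+u^2)\,dy=0,\tag{3.14}$$

because the square bracket equals $e^{-U}Q/2$.

**Step 3. The certificate.** Let $k_1(y)$ be the value of $\kappa(r)$ at the point of the curve with abscissa $y$. Let $k_2(\gamma)$ be its value at the point of the arc with ordinate $\gamma$. Both are profiles. Treating $y,\gamma,r$ as independent variables in (3.1), we find

$$\partial_yG=y\bigl(\kappa(r)-k_1(y)\bigr),\qquad\partial_\gamma G=(\gamma+r)\bigl(\kappa(r)-k_2(\gamma)\bigr).$$

The profiles are nonincreasing. Hence, for fixed $r\le r_*$, the function $G$ is smallest at the point of the arc with that value of $r$. For $r\ge r_*$ it is smallest at $(y,\gamma)=(a,1)$.

Along the arc, $\partial_yG=\partial_\gamma G=0$ and

$$\partial_rG=\tfrac12\kappa'y^2(1+u^2)+\kappa yu+Z_2(\gamma)-b_* .$$

The differential of this expression along the arc is $y$ times the left side of (3.14). So $\partial_rG$ has a constant value $C$ there. Since $G=0$ at $\xi_0$, we have $G=Cr$ along the arc. At $\xi_1$, (3.13) gives

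$$-C=G-(1+r)\partial_rG=\tfrac12\bigl(\kappa-(1+r)\kappa'\bigr)y^2(1+u^2)-\kappa y^2u^2=0.$$

Thus $G=\partial_rG=0$ along the arc, and (3.1) holds for $r\le r_*$.

For the remaining values of $r$, note that

$$\frac{G(a,1,r)}{1+r}=\frac{a^2+(1+r)^2}{4(\nu+r)}-b_*.$$

This is a convex function of $r$ that vanishes together with its derivative at $r_*$. It is therefore nonnegative, and $(k_1,k_2)$ is a certificate.

**Step 4. The two bounds agree.** Along the curve put

$$\Theta=\kappa\,(u^2-1)+\kappa'yu(1+u^2).$$

By (3.14) and $dr=y\,du$, we have $d\Theta=-\kappa'u(1+u^2)\,dy$. This also holds on the horizontal part of the curve, if there is one. Hence

$$d(y\Theta)=\kappa\,(u^2-1)\,dy.$$

By (3.13), $\Theta=0$ at $y=a$. Integration gives $\int_0^a\kappa u^2\,dy=\int_0^a\kappa\,dy$, that is, $J(\varphi)=2\int_0^ak_1\,dy$.

Theorems 3.1 and 3.2 now give, for every admissible curve $\psi$,

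$$2\nu J(\varphi)\le\liminf_{N\to\infty}NR_N(\rho)\le\limsup_{N\to\infty}NR_N(\rho)\le2\nu J(\psi).$$

So $\varphi$ is a minimizer, and the choice $\psi=\varphi$ proves (1.4).

Finally, integration by parts gives

$$\int_0^ak_1\,dy=a\kappa(r_*)-\int y\kappa'(r)\,dr=\frac{1-\nu}2\left[\frac{4s^3}{s^4-1}+\int_{\xi_0}^{\xi_1}\frac{U'^2}{\cosh\xi}\,d\xi\right].$$

Multiplying by $4\nu$ yields (3.11). $\square$

**Corollary 3.4.** *The following statements hold.*

(a) *For every $\rho>0$,*
$$\frac2{1+\rho}<2\nu\Bigl(1-\nu+\sqrt{1+(1-\nu)^2}\Bigr)\le c(\rho)<2.$$

(b) *For directed nonexpansive mappings, $\frac{1+\sqrt5}2\le c(1)\le\frac{11}6$, and $R_N(1)\le\frac{11}{6(N-1)}$ for all $N\ge2$.*

(c) *As $\rho\to\infty$, we have $c(\rho)\sim\dfrac{2\ln^2\rho}{\pi\rho}$.*

*Proof.* (a) Take $a=1$ and the constant profiles $k_1=k_2=k_0$, where

$$k_0=\tfrac12\Bigl(1-\nu+\sqrt{1+(1-\nu)^2}\Bigr)>\tfrac12 .$$

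Then

$$2G=(\kappa(r)-k_0)\bigl(y^2+(\gamma+r)^2\bigr)+k_0r^2.$$

This is nonnegative if $\kappa(r)\ge k_0$. Otherwise $G$ is smallest at $y=\gamma=1$, where

$$G=(1+r)\Bigl[\frac{1+(1+r)^2}{4(\nu+r)}-k_0\Bigr].$$

Writing $1+r=(\nu+r)+(1-\nu)$ and using the arithmetic–geometric mean inequality shows that this is nonnegative. Theorem 3.2 gives $c(\rho)\ge4\nu k_0$.

For the upper bound, take $\varphi(y)=(1-t)y+ty^2$ on $[0,1]$. The integral in (1.4) is $2-\frac23\rho t+O(t^2)$, which is less than $2$ for small $t>0$.

(b) The lower bound is (a) with $\nu=\frac12$. The curve $\varphi(y)=\max\{y/2,(4y-1)/3\}$ on $[0,1]$ has two pieces, of costs $\frac12$ and $\frac43$. Theorem 3.1 gives the upper bounds.

(c) Use the solutions from Step 1 of the proof of Theorem 3.3. The function $\rho(s)$ is bounded on bounded subsets of $(1,\infty)$, so $\rho\to\infty$ forces $s\to\infty$. For $s\ge4$ we have $\xi_0=0$, and (3.12) gives $F(0)\in[s/4,s]$. Also $0\le F(\xi)-F(0)\le3\sinh\xi$, so

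$$U'(\xi)=\frac{F(0)}{\cosh\xi}+O(1)$$

uniformly on $[0,\xi_1]$. Since $\xi_1\to\infty$ and $\xi_1=O(\ln s)$, it follows that

$$\ln\rho\sim F(0)\int_0^\infty\frac{d\xi}{\cosh\xi}=\frac\pi2F(0),\qquad\int_0^{\xi_1}\frac{U'^2}{\cosh\xi}\,d\xi\sim F(0)^2\int_0^\infty\frac{d\xi}{\cosh^3\xi}=\frac\pi4F(0)^2.$$

Substituting in (3.11) proves (c). $\square$

**Remark 3.5.** A coarse numerical integration of (3.10) suggests that $c(1)\approx1.80$. This decimal value is not certified and is not used in any proof.

**Remark 3.6.** Iteration (1.2) is not asymptotically optimal on $\mathcal D_1$. On $\mathbb R$, take $p=(N+1)/2$ and the firmly nonexpansive mapping $Tx=\min\{x+1,p\}$. Starting from $0$, iteration (1.2) gives $x_n=(n-1)/2$ for $n\le N$. The ratio $|x_N-Tx_N|/p$ is therefore $2/(N+1)$. Composing $T$ with the orthogonal projection onto a line gives the same example in $H$.

## 4. CONCLUSION

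For deterministic methods on an infinite-dimensional Hilbert space, the best constant in (1.3) over $\mathcal D_\rho$ is $(c(\rho)+o(1))/N$, with $c(\rho)$ given by (1.4) and (3.11). In this sense, directed nonexpansive mappings are strictly easier than nonexpansive mappings and strictly harder than firmly nonexpansive ones. Adaptive methods have the same leading constant as iterations whose coefficients depend only on $N$ and $\rho$.

We have not determined $R_N(\rho)$ for each finite $N$. Our lower bound also does not cover randomized methods, or methods that are given a bound on the initial distance to the fixed point set.
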